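# Priority Clustering with Many Priorities: Quadratically Many Extra Facilities Suffice, and Are Necessary under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

In priority k-median and k-means, each of m priorities has its own budget of facilities, and a client must use a facility of at least its own priority. We ask how far the budgets must be exceeded to obtain a constant-factor approximation in polynomial time when m is part of the input. We give a deterministic algorithm that opens at most $4m^2$ extra facilities in total, however large k is. Under Gap-ETH this order is optimal: with $o(m^2)$ extra facilities, even ratio $2^{o(m)}$ is impossible in time $2^{o(m^2)}n^{O(1)}$. We also give randomized FPT(m)-time algorithms that open no extra facility. One has an absolute constant ratio. The other has ratio polynomial in m and runs in time $2^{O(m^3)}n^{O(1)}$.

**2012 ACM Subject Classification** Theory of computation → Facility location and clustering

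**Keywords and phrases** priority clustering, pseudo-approximation, fixed-parameter tractability

## 1 Introduction

The k-median and k-means problems ask for k facilities that minimize the total distance, or squared distance, from the clients to their facilities. In many applications the facilities offer different grades of service. Kumar and Sabharwal [19] modeled this by the *priority k-median* problem. Every client and facility has a priority in $[m]=\{1,\dots,m\}$. At most $k_p$ facilities of priority p may be opened, where $\sum_p k_p=k$, and a client may only use a facility whose priority is at least its own. (The same name is used for a different problem with client radii [5].)

Kumar and Sabharwal gave a polynomial-time constant-factor approximation for two priorities. They also showed that the natural linear program has unbounded integrality gap for four or more. Feng, Zhang, Huang, Xu, and Wang [11] handled any number of priorities using reduced search spaces. Their ratios are $3+\epsilon$ for k-median and $9+\epsilon$ for k-means, in time $(k\epsilon^{-1})^{O(k)}n^{O(1)}$.

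A familiar alternative to spending exponential time is to open a few extra facilities [20]. How many does the priority problem need? The usual tools do not answer this question.

- A reduced search space supplies a sampled client near each optimal facility. The selection algorithm of [11] then makes a guess for each of the k facilities, and extra facilities do not remove these guesses.
- If all clients have the lowest priority, the problem is a case of matroid median and needs no extra facility [17, 18]. In general, one might hope that m budget constraints leave only $O(m)$ fractional facilities to round up. However, priorities allow one facility to determine the status of exponentially many others.

### 1.1 Our techniques and results

Let $\mathcal D$ and $\mathcal F$ be the clients and facilities, located in a metric d, and let $n=|\mathcal D|+|\mathcal F|$. Several clients may share a location. Distances are rational, and $n^{O(1)}$ includes a polynomial in their encoding length. Let $p_i$ be the priority of i. Let $\mathcal F_p$ and $\mathcal F_{\ge p}$ be the sets of facilities of priority p and at least p. For $C\subseteq\mathcal F$, define

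$$\delta_j(C)=\min_{i\in C\cap\mathcal F_{\ge p_j}}d(i,j),\qquad \mathrm{cost}(C)=\sum_{j\in\mathcal D}\delta_j(C)^z,\qquad \nu_p(C)=|C\cap\mathcal F_p|.$$

Here $z=1$ for k-median and $z=2$ for k-means, and all results hold for both. Write $\mathbf k=(k_1,\dots,k_m)$ and $x_+=\max\{x,0\}$. Let opt be the minimum cost subject to $\nu(C)\le\mathbf k$.

▶ **Definition 1** ($(\alpha,e)$-solution). *The excess of C is $\sum_p(\nu_p(C)-k_p)_+$. An $(\alpha,e)$-solution is a set of cost at most $\alpha\cdot\mathrm{opt}$ and excess at most e.*

**Table 1** Results for priority k-median. New results are marked with ⋆⋆.

| Approx. | Excess | Time | Remarks | Ref. |
|---|---|---|---|---|
| $O(1)$ | 0 | $n^{O(1)}$ | $m\le2$ | [19] |
| $3+\epsilon$ | 0 | $(k\epsilon^{-1})^{O(k)}n^{O(1)}$ | Randomized | [11] |
| $O(1)$ | $4m^2$ | $n^{O(1)}$ | Deterministic | ⋆⋆ |
| $2^{o(m)}$ | $o(m^2)$ | $2^{o(m^2)}n^{O(1)}$ | Impossible under Gap-ETH | ⋆⋆ |
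| $O(1)$ | 0 | $2^{2^{O(m^2)}}n^{O(1)}$ | Randomized | ⋆⋆ |
| $O(m^2)$ | 0 | $2^{O(m^3)}n^{O(1)}$ | Randomized | ⋆⋆ |

1. **Quadratic excess suffices (Theorem 4).** We replace the metric by a laminar family, using filtering in the spirit of [7]. A branch of this family can be made independent of the rest by opening just one facility, its fractional facility of highest priority. With $4m$ such openings we halve the number of fractional facilities. Similar halving schemes are used by Karmarkar and Karp [15] for bin packing and by Alon and Graur [2] for necklace splitting.

2. **Quadratic excess is necessary under Gap-ETH (Theorem 9).** We store $\Theta(m)$ clauses in the digits of each of $\Theta(m)$ budgets. Packing constraints into digits and generating large coefficients by doubling come from lower bounds for integer programming [13, 16]. We make the encoding robust: e extra facilities can hide only $O(e)$ falsified clauses.

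3. **The excess can be removed in FPT(m) time (Theorems 15 and 17).** We split the difference of two solutions into exchanges of size $2^{O(m^2)}$, using the Steinitz lemma as in [9, 10]. Priorities with zero budget can be eliminated, so one may assume $m\le k$.

The constant ratios are independent of m. They are far larger than those of [11], and we have not optimized them. For zero excess and ratio polynomial in m, we leave the exponent of the running time between $m^2$ and $m^3$.

## 2 A polynomial-time algorithm with quadratic excess

We assume that $k\ge1$, that $k_p\le|\mathcal F_p|$ for all p, and that opt is finite. Then every C with $\nu(C)\ge\mathbf k$ has finite cost, and some optimal solution O has $\nu(O)=\mathbf k$. We scale the metric so that all nonzero distances exceed $33m$. Let $B(j,r)$ be the set of facilities within distance r of j. A family of sets is *laminar* if any two members are disjoint or nested.

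▶ **Definition 2** (Request system). *Let $\Lambda\ge2$ be an integer and $1\le\omega\le33m$. Put $R_t=\Lambda^t$, and let T be the least nonnegative integer such that no distance exceeds $R_T$. A request system with base $\Lambda$ and stretch $\omega$ is a laminar family of possibly empty sets $S_{j,t}\subseteq B(j,\omega R_t)$, for $j\in\mathcal D$ and $0\le t\le T$. Its requests are the sets $Q_{j,t}=S_{j,t}\cap\mathcal F_{\ge p_j}$. The penalty of $y\in[0,1]^{\mathcal F}$ is*

$$\Psi(y)=\sum_{j,t}R_t^z\,\big(1-y(Q_{j,t})\big)_+ .$$

We identify sets with their indicator vectors. Thus $\Psi(C)$ is the total weight of the requests that C misses.

▶ **Lemma 3.** *(a) If $\nu(C)\ge\mathbf k$, then $\mathrm{cost}(C)\le(\omega\Lambda)^z\Psi(C)$. (b) For $x\ge0$, we have $\sum_{t:R_t<x}R_t^z\le2x^z$.*

**Proof.** Suppose that $\delta_j(C)>0$. Then $\omega R_0<\delta_j(C)\le\omega R_T$, so $\omega R_t<\delta_j(C)\le\omega\Lambda R_t$ for some $t<T$. The set C misses $Q_{j,t}$, which proves (a). Part (b) is a geometric sum. ◀

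For an integer vector $\mathbf b$, let LP($\mathbf b$) be the problem of minimizing $\Psi(y)$ subject to $y(\mathcal F_p)\le b_p$ for all p. We write it as a linear program with variables $\xi_{j,t}\ge0$ and constraints $\xi_{j,t}\ge1-y(Q_{j,t})$. Some variables $y_i$ may be fixed to 0 or 1.

**Algorithm 1** Round with few extra facilities.

```
build the request system of Lemma 5, and let b = k;
let y be an optimal vertex of LP(b), and X = {i : 0 < y_i < 1};
while |X| > 4m do
    fix every variable outside X at its current value;
    split X into pieces with leaders, using Lemma 7;
    for each leader i, fix y_i = 1 and increase b_{p_i} by 1;
    let y be an optimal vertex of LP(b), and X = {i : 0 < y_i < 1};
A ⇐ {i : y_i > 0};
add facilities to A until every priority p has at least k_p of them;
return A.
```

### 2.1 A general idea

The first vertex has at most $m2^m$ fractional facilities, which is too many to open. Suppose, however, that they are split into small pieces that interact only through the m budgets. Then at most m pieces contain a fractional facility at the next vertex. We can create such a split at the price of one facility per piece. Each iteration therefore spends $O(m)$ facilities and halves X, and fewer than m iterations are needed.

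▶ **Theorem 4.** *Let $\lambda=\min\{m,\lceil\log_2(k+1)\rceil\}$. Algorithm 1 is deterministic, runs in polynomial time, and returns a $(4\cdot726^z,\,4m\lambda)$-solution A with $\nu(A)\ge\mathbf k$.*

### 2.2 Proof of Theorem 4

We first construct the request system.

▶ **Lemma 5.** *In polynomial time, one can build a request system with base 22 and stretch 33 for which LP($\mathbf k$) has value at most $4\,\mathrm{opt}$.*

**Proof.** Define $\mu_j(r)=y(B(j,r)\cap\mathcal F_{\ge p_j})$. By linear programming, find $y\in[0,1]^{\mathcal F}$ that satisfies $y(\mathcal F_p)\le k_p$ for all p and minimizes

$$W=\sum_{j,t}R_t^z(1-\mu_j(R_t))_+ .$$

Lemma 3(b), applied to an optimal solution, gives $W\le2\,\mathrm{opt}$.

We build successively coarser partitions $\Pi_{-1},\Pi_0,\dots,\Pi_T$ of $\mathcal F$, starting with singletons. We maintain that the parts of $\Pi_{t-1}$ have diameter at most $R_t$. Fix t and write $R=R_t$. Call a client j *rich* if $\mu_j(5R)\ge1$. Call it *poor* if it is not rich and $\mu_j(R)\ge1/2$.

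Consider poor clients $j,j'$ with $p_j\le p_{j'}$ and $d(j,j')\le4R$. If $d(j,j')>2R$, then $B(j,R)$ and $B(j',R)$ are disjoint subsets of $B(j,5R)$, which would make j rich. Hence $d(j,j')\le2R$. It follows that being within distance $4R$ is an equivalence relation on the poor clients, whose classes have diameter at most $2R$.

For each class, merge the parts of $\Pi_{t-1}$ that meet $B(j,R)$ for some j in the class. No part is claimed by two classes, since their clients would be within distance $3R$. The resulting partition $\Pi'$ has parts of diameter at most $6R$.

For a rich client j, let $N_j$ be the union of the parts of $\Pi'$ that meet $B(j,5R)$. Then $N_j\subseteq B(j,11R)$. Scan the rich clients by nonincreasing priority, and select $N_j$ if it is disjoint from all sets selected before. Merging each selected set into one part gives $\Pi_t$, whose parts have diameter at most $22R$.

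We now choose $S_{j,t}$.

- If j is rich, then $N_j$ meets a selected set $N_{j'}$ with $p_{j'}\ge p_j$. Take $S_{j,t}=N_{j'}\subseteq B(j,33R)$. Then $y(Q_{j,t})\ge1$.
- If j is poor, take the part of $\Pi_t$ containing $B(j,R)$. It lies in $B(j,23R)$, and $y(Q_{j,t})\ge\mu_j(R)$.
- Otherwise, take $S_{j,t}=\emptyset$. In this case $1\le2(1-\mu_j(R))$.

These sets form a laminar family, and $\Psi(y)\le2W\le4\,\mathrm{opt}$. ◀

Now let y be an optimal vertex of any of the programs solved by Algorithm 1, and let X be its set of fractional facilities. A *tight set* is a nonempty set $Q\cap X$, where Q is a request with $y(Q)=1$. Such a request contains no facility of value 1. Hence a tight set has mass 1 and at least two members. Its *level* is the lowest priority of a member. Let $\mathcal T$ be the family of distinct tight sets.

▶ **Lemma 6.** *Distinct tight sets of equal level are disjoint, and $|X|\le|\mathcal T|+m$. At the first vertex, $|X|\le m2^\lambda$.*

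**Proof.** A tight set of level q has the form $S\cap X\cap\mathcal F_{\ge q}$, where S belongs to the laminar family. Two intersecting tight sets of level q are therefore nested. Both have mass 1, so they are equal.

Suppose that $|X|>|\mathcal T|+m$. Then some nonzero vector u supported on X sums to zero on every tight set and on every $\mathcal F_p$. For small $|\epsilon|$, the vector $y+\epsilon u$ is feasible, and every term $(1-(y+\epsilon u)(Q))_+$ is affine in $\epsilon$. By optimality, $\xi_{j,t}=(1-y(Q_{j,t}))_+$. So $(y,\xi)$ is the midpoint of two distinct feasible points, a contradiction.

Let $t_q$ be the number of tight sets of level q, and put $f_q=|X\cap\mathcal F_q|-t_q$. By the two facts just proved, $f_q\ge0$ and $\sum_qf_q\le m$. Let $n_q=|X\cap\mathcal F_{\ge q}|$. Disjointness gives $2t_q\le n_q$, and thus

$$n_q=n_{q+1}+f_q+t_q\le n_{q+1}+f_q+n_q/2 .$$

Consequently, $|X|=n_1\le\sum_q2^qf_q\le m2^m$. At the first vertex the total mass is at most k, so we also have $t_q\le k$ and $|X|\le m(k+1)$. ◀

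The next lemma uses the ordering of the priorities to separate the instance.

▶ **Lemma 7.** *If $|X|>4m$, one can efficiently partition X into pieces of size less than $|X|/(2m)$ and choose at most $4m$ leaders in X with the following property. If a request Q contains no leader, then $Q\cap X$ lies in a single piece.*

**Proof.** Extend the laminar family to a binary tree with root $\mathcal F$ and singleton leaves. Let $\theta=|X|/(4m)>1$, and start with $X'=X$. While $|X'|\ge\theta$, take a lowest node v with $|v\cap X'|\ge\theta$. Make $v\cap X'$ a piece, choose a member of highest priority as its leader, and remove the piece from $X'$. The remainder is a last piece without a leader.

Both children of v contain fewer than $\theta$ members of $X'$. So every piece has size less than $2\theta$, and there are at most $|X|/\theta=4m$ leaders.

Let $Q=S\cap\mathcal F_{\ge p}$ contain no leader, and consider the first piece that meets Q. If this is the remainder, we are done. Otherwise it has the form $v\cap X'$, and the sets v and S are nested. If $v\subseteq S$, the leader belongs to S and has priority at least p, so it belongs to Q. This is excluded. Hence $S\subseteq v$. Since Q meets no earlier piece, $Q\cap X\subseteq v\cap X'$. ◀

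▶ **Lemma 8.** *Each iteration at least halves $|X|$ and does not increase $\Psi(y)$.*

**Proof.** Raising the leaders to 1 gives a feasible point of the new program with no larger penalty. Let $Y\subseteq X$ and $\mathcal T$ be the fractional facilities and tight sets of the new vertex. A request defining a tight set contains no leader, so each tight set lies in one piece.

Let P be a piece meeting Y, and fix a facility i of highest priority in $P\cap Y$. From each tight set in P, choose a member of lowest priority other than i. This is possible because tight sets have at least two members. Distinct tight sets receive distinct choices, since a common choice would make them intersect and have equal level. Thus P contains at most $|P\cap Y|-1$ tight sets.

Summing over the pieces, at most $|Y|-|\mathcal T|\le m$ pieces meet Y. Therefore $|Y|\le m\cdot|X|/(2m)$. ◀

By Lemmas 6 and 8, there are at most $\lambda-1$ iterations. Each increases the budgets by at most $4m$ in total, and the last step rounds up at most $4m$ facilities. Filling unused budgets creates no excess. The excess is therefore at most $4m\lambda$. Moreover, $\Psi(A)\le4\,\mathrm{opt}$, and Lemma 3(a) gives $\mathrm{cost}(A)\le4(33\cdot22)^z\mathrm{opt}$. This proves Theorem 4.

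## 3 A matching lower bound

We consider 3-CNF formulas with N clauses, in which each clause has at most three literals on distinct variables and each variable occurs in at most B clauses. By sparsification [14] and linear-size degree reduction [22], the standard assumptions take the following forms, for suitable constants B and $\rho,\kappa>0$.

- **PCP theorem** [4]. It is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least $\rho N$ clauses.
- **Gap-ETH** [8, 21]. This distinction cannot be made in time $O(2^{\kappa N})$.
- **ETH** [14]. Satisfiability cannot be decided in time $O(2^{\kappa N})$.

For randomized algorithms, we use the randomized versions of the hypotheses.

### 3.1 A general idea

Heavy groups of clients force the open facilities to form a vertex cover of a forest. Tight budgets then force each tree to open one of its two color classes, which encodes a truth value. A tree of depth $\Theta(m)$ copies this value to $2^{\Theta(m)}$ leaves, so one budget can test $\Theta(m)$ clauses, one per digit.

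The trees have degree at most three. Hence each extra facility pays for at most three doubly covered edges. Each such edge shifts a count of open leaves by a power of two, and a few powers of two cannot repair many wrong digits.

▶ **Theorem 9.** *The following hold for priority k-median and k-means, even in ultrametrics.*

*(a) Under Gap-ETH, no algorithm with running time $2^{o(m^2)}n^{O(1)}$ finds a $(2^{o(m)},o(m^2))$-solution on every instance.*

*(b) Under ETH, no such algorithm finds a $(2^{o(m)},0)$-solution on every instance.*

*(c) For some $\epsilon>0$, finding an $(n^\epsilon,\epsilon m)$-solution is NP-hard.*

### 3.2 Proof of Theorem 9

Extend each clause by two new positive literals, on variables used nowhere else. An original clause is satisfied if and only if its new variables can be set so that the extended clause has exactly three true literals. The number V of variables now satisfies $2N\le V\le5N$.

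The construction has two parameters: a positive integer L and a perfect square $\Gamma\ge4$. Divide the clauses into $g=\lceil N/L\rceil$ groups of size at most L. The clauses of each group receive the *values* $8^0,8^1,\dots$. Put

$$h=3L+\lceil\log_2B\rceil,\qquad H=2h+2,\qquad m=g+H .$$

**Facilities.** For each literal, take a complete binary tree of depth h, and attach a pendant vertex, called a *terminal*, to each leaf. For each variable, join the roots of its two literals by an edge. We call the resulting tree a *gadget*. The vertices of the gadgets are the facilities. Their edge set E satisfies $|E|<|\mathcal F|<30N2^h$.

Terminals have *rank* 1 and roots have rank H. At depth $i\in[h]$, left children have rank $2(h-i)+2$ and right children have rank $2(h-i)+3$. The rank of an edge is the smaller rank of its endpoints.

**Priorities.** A facility of rank $\ell\ge2$ has priority $g+\ell$. Suppose that a literal occurs in an extended clause of group $\gamma\in[g]$ with value $8^c$. We reserve for this occurrence a subtree of the literal's tree with exactly $8^c$ terminals, and give these terminals priority $\gamma$. By the choice of h, the reserved subtrees can be chosen disjoint. All other terminals have priority $g+1$.

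**Budgets.** For $\ell\ge2$, let $k_{g+\ell}$ be half the number of facilities of rank $\ell$. For $\gamma\in[g]$, let $k_\gamma$ be three times the total value of group $\gamma$. Finally, let $k_{g+1}=V2^h-\sum_{\gamma\le g}k_\gamma$. This is nonnegative, since $\sum_{\gamma\le g}k_\gamma\le3N8^{L-1}$. The first $g+1$ budgets sum to half the number of terminals.

**Distances and clients.** For distinct facilities $i,i'$ in one gadget, let $d(i,i')^z=\Gamma^\ell$, where $\ell$ is the largest rank of an edge on the path between them. Between gadgets, let $d(i,i')^z=\Gamma^{H+1}$. This is an ultrametric.

For each edge of rank $\ell$, place $\Gamma^{H-\ell}$ clients at one endpoint. Their priority is 1 if $\ell=1$, and $g+\ell$ otherwise. Thus they may use exactly the facilities of rank at least $\ell$.

▶ **Lemma 10.** *A vertex cover of E has cost at most $|E|\Gamma^H$, and every other set has cost at least $\Gamma^{H+1}$. If the formula is satisfiable, then $\mathrm{opt}\le|E|\Gamma^H$.*

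**Proof.** Fix an edge of rank $\ell$, and consider the facilities reachable from it along edges of rank at most $\ell$. Ranks decrease away from the roots, and siblings have different ranks. So the endpoints of the edge are the only such facilities of rank at least $\ell$. Its clients therefore pay at most $\Gamma^H$ in total if an endpoint is open, and at least $\Gamma^{H+1}$ otherwise.

Each of the two color classes of a gadget is a vertex cover of it. Each class contains half the gadget's facilities of every rank, including the terminals of exactly one literal. Take an assignment with exactly three true literals in every extended clause, and open the classes containing the terminals of the true literals. This meets every budget exactly. ◀

To count wrong digits, let $\|x\|$ be the distance from x to the nearest integer. For an integer x, define

$$\sigma(x)=\sum_{c\ge0}\big\|x/8^{c+1}\big\| .$$

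▶ **Lemma 11.** *The function $\sigma$ is even and subadditive. It satisfies $\sigma(2^a)\le1$ for integers $a\ge0$, and $\sigma(x)\le|x|$. If $x=\sum_cx_c8^c$ with integers $|x_c|\le3$, then at most $14\sigma(x)$ of the $x_c$ are nonzero.*

**Proof.** Evenness and subadditivity are inherited from $\|\cdot\|$. The nonzero terms of $\sigma(2^a)$ sum to at most $\frac12(1+\frac18+\cdots)<1$. Subadditivity then gives $\sigma(x)\le|x|$.

Modulo 1, the number $x/8^{c+1}$ equals $x_c/8$ plus a term of absolute value at most $3/56$. If $x_c\ne0$, the absolute value of this sum lies between $1/14$ and $3/7$. So the c-th term of $\sigma(x)$ is at least $1/14$. ◀

▶ **Lemma 12.** *If a vertex cover C has excess e, then some assignment falsifies at most $14(3B+7)e$ original clauses.*

**Proof.** Call an edge *double* if both endpoints belong to C. All facilities of priority p have the same degree $\deg(p)\in\{1,2,3\}$. The budgets were chosen so that $\sum_p\deg(p)k_p$ is half the total degree, which is $|E|$. Hence the number of double edges is

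$$\sum_p\deg(p)\big(\nu_p(C)-k_p\big)\le3e. \tag{1}$$

The left side is nonnegative, so $\sum_p(k_p-\nu_p(C))_+\le3e$. Therefore

$$\sum_p|\nu_p(C)-k_p|\le4e. \tag{2}$$

In a gadget without double edges, C is one color class. Set the variable so that the literal with open terminals is true. Set the remaining variables, of which there are at most $3e$, arbitrarily.

Consider an occurrence o of a literal in a clause of value $8^c$. Let $a_o$ be the number of open terminals in its reserved subtree. Let $a_o^*=8^c$ if the literal is true, and $a_o^*=0$ otherwise. If the gadget has no double edge, then $a_o=a_o^*$.

In general, for a vertex v of the subtree, define $\tau(v)\in\{0,1\}$ as the indicator of $v\in C$ plus the number of edges from v down to a terminal, modulo 2. This value changes only across double edges, and at a terminal it records whether the terminal is open. If r is the root of the subtree, then

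$$a_o=\tau(r)8^c+\sum_{vu}\big(\tau(u)-\tau(v)\big)\,w(u).$$

Here the sum is over the double edges of the subtree, u is the lower endpoint, and $w(u)$ is the number of terminals at or below u. Each $w(u)$ is a power of two. By Lemma 11, $\sigma(a_o-a_o^*)$ is at most one plus the number of double edges in the subtree. Using (1) and the disjointness of the subtrees, we obtain

$$\sum_o\sigma(a_o-a_o^*)\le3Be+3e. \tag{3}$$

Now fix a group $\gamma$. Let $t_c\in\{0,\dots,5\}$ be the number of true literals in its extended clause of value $8^c$. Then

$$\sum_c(t_c-3)8^c=\big(\nu_\gamma(C)-k_\gamma\big)-\sum_{o\text{ in group }\gamma}(a_o-a_o^*).$$

Apply $\sigma$ and sum over the groups. By (2), (3), and Lemma 11, at most $14(3B+7)e$ clauses have $t_c\ne3$. Every falsified original clause is among them. ◀

Suppose that an algorithm has ratio less than $\Gamma/|E|$ and excess at most e. Run it, and accept if its output has cost less than $\Gamma^{H+1}$ and excess at most e. By Lemma 10, every satisfiable formula is accepted. By Lemmas 10 and 12, an accepted formula has an assignment that falsifies at most $14(3B+7)e$ clauses.

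For (a) and (b), let the running time be $2^{o(m^2)}n^{c_0}$. Fix $\eta>0$ with $36\eta^2\max\{c_0,3\}<\kappa$, and set $L=\lceil\eta\sqrt N\rceil$ and $\Gamma=4^h$. Then

$$m=\Theta(\sqrt N),\qquad \Gamma/|E|\ge\frac{2^h}{30N}=2^{\Omega(m)},\qquad n\le30N2^h\Gamma^H=2^{(36\eta^2+o(1))N}.$$

Building the instance and running the algorithm take time $O(2^{\kappa N})$. If $e=o(m^2)=o(N)$, this contradicts Gap-ETH. If $e=0$, it contradicts ETH.

For (c), set $L=1$ and $\Gamma=N^2$. Then $m=N+O(1)$, $n=N^{O(1)}$, and $\Gamma/|E|=\Omega(N)$. For a small enough $\epsilon$ and large N, we have $n^\epsilon<\Gamma/|E|$ and $14(3B+7)\epsilon m<\rho N$. The PCP theorem completes the proof of Theorem 9.

## 4 The selection algorithms

We now select facilities that meet every budget exactly, in time FPT(m). We need the Steinitz lemma in the following form [12].

▶ **Lemma 13.** *Vectors in $\mathbb R^m$ that sum to zero and have $\ell_\infty$-norm at most b can be ordered so that every partial sum has $\ell_\infty$-norm at most mb.*

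Put $b=2^{m+3}\ge4m^2$ and $s=2^m(2mb+1)^m=2^{O(m^2)}$. Given $A,O\subseteq\mathcal F$, a *pair* consists of a facility of $A\setminus O$ and a facility of $O\setminus A$. Its *level* is the smaller of their priorities.

▶ **Lemma 14.** *Suppose that $\|\nu(A)-\nu(O)\|_\infty\le b$, and give the pairs arbitrary lengths. There are a set of pairs, called links, and a partition $X_0,\dots,X_r$ of $A\triangle O$, where $r\le n$ and $X_0$ may be empty, such that:*

*(a) The links form a forest, links of equal level are disjoint, and each link lies in one $X_i$.*

*(b) Every pair shares a facility with a link of the same level and no greater length.*

*(c) Every $X_i$ has size at most s. Moreover, $\nu(A\triangle X_0)=\nu(O)$, and $\nu(A\triangle X_i)=\nu(A)$ for $i\ge1$.*

**Proof.** For each level, scan its pairs by nondecreasing length. Keep a pair if it is disjoint from those already kept at that level. This gives (b).

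We show by induction that the links of level at most q form a forest whose trees have at most $2^q$ vertices. Charge each link to an endpoint whose priority equals its level. No facility is charged twice. A tree formed by links of level less than q has exactly one uncharged vertex, so it has at most one vertex of priority at least q. The links of level q therefore join distinct trees, and each tree meets at most one of them. This completes the induction.

For each final tree G, including isolated vertices, take the vector $\nu(G\cap O)-\nu(G\cap A)$. Add the vector $\nu(A)-\nu(O)$. These integer vectors have norm at most b and sum to zero. Partition them into minimal nonempty zero-sum families.

Order each family by Lemma 13. By minimality, its nonempty partial sums are distinct, so it has at most $(2mb+1)^m$ members. Let each $X_i$ be the union of the trees of one family, where $X_0$ comes from the family containing the added vector. ◀

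### 4.1 A constant ratio

Let A be the output of Algorithm 1, and let O be optimal with $\nu(O)=\mathbf k$. Apply Lemma 14 with distances as lengths. We search for a substitute for $X_0$ by color-coding [3]. Buhai et al. [6] use color-coding in a related way, to choose the facilities to delete from a k-median solution.

Let $a_j\in A$ serve client j. Guess $M=\max_j(\delta_j(A)+\delta_j(O))$ among at most $n^2$ values, and put

$$\mathcal R=\{M2^{-t}:0\le t\le\lceil\log_2n\rceil\}\cup\{\infty\}.$$

Let $\bar x$ be the least member of $\mathcal R$ that is at least x. For $0\le x\le M$, we have $\bar x\le2x+M/n$.

**Promises.** For each $a\in A$ and $q\le p_a$, draw $r(a,q)\in\mathcal R$ uniformly and independently. A set C *keeps the promises* if, whenever $a\in A\setminus C$ and $r(a,q)<\infty$, it contains a facility of priority at least q within distance $r(a,q)$ of a. For such a set,

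$$\delta_j(C)\le\beta_j:=\min\{d(j,a)+r(a,q):a\in A,\ p_j\le q\le p_a\}.$$

Hence its cost is at most

$$U(C)=\sum_{j:a_j\in C}\delta_j(A)^z+\sum_{j:a_j\notin C}\beta_j^z .$$

Observe that U is a constant plus a sum of charges, one for each closed facility.

**Patterns.** Color each facility uniformly and independently from $[s]$. A *pattern* is a forest on a subset of $[s]$, in which each vertex has a priority and is labeled *close* or *open*. The level of an edge is the smaller priority of its endpoints. We require that each edge joins a close vertex to an open vertex, that edges of equal level are disjoint, and that the indicated changes turn $\nu(A)$ into $\mathbf k$. There are at most $((2m+1)(s+1))^s$ patterns.

An *embedding* maps each vertex v to a facility $\phi(v)$ of color v and the prescribed priority, with $\phi(v)\in A$ exactly when v is labeled close. In addition, if v is labeled close and $r(\phi(v),q)<\infty$, then v must have an edge vw of level q with $d(\phi(v),\phi(w))\le r(\phi(v),q)$.

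Carrying out an embedding gives a set C that keeps the promises and has $\nu(C)=\mathbf k$. Each condition involves one vertex or one edge of the forest. So dynamic programming finds an embedding minimizing U in polynomial time. A *trial* draws the radii and colors and does this for every pattern.

**Analysis.** Consider $a\in A\cap X_0$ and a priority p of some client served by a. Let o be the nearest facility to a in $O\cap\mathcal F_{\ge p}$, and put $x=d(a,o)$. Every client j with $a_j=a$ and $p_j=p$ satisfies $x\le\delta_j(A)+\delta_j(O)\le M$.

If $o\in A$, call $(o,p)$ the *witness* of $(a,p)$, and note that $o\notin X_0$. Otherwise, Lemma 14(b) gives a link $\{a',o'\}$ of level $q\ge p$ and length at most x, with $a'=a$ or $o'=o$. Then $d(a,a')\le2x$, and the witness is $(a',q)$.

With probability at least $s^{-s}|\mathcal R|^{-2sm}$, all of the following hold.

- The facilities of $X_0$ have distinct colors.
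- For $a\in A\cap X_0$, we have $r(a,q)=\bar\ell$ if a has a link of level q and length $\ell$, and $r(a,q)=\infty$ if it has no link of level q.
- Every witness $(a',q)$ with $a'\notin X_0$ has $r(a',q)=\min\mathcal R$.

In this event, $X_0$ with its links is an embedded pattern. Using the witnesses, every client with $a_j\in X_0$ has

$$\beta_j\le\delta_j(A)+2x+\bar x\le5\delta_j(A)+4\delta_j(O)+M/n .$$

Since $M\le\mathrm{cost}(A)^{1/z}+\mathrm{opt}^{1/z}$, Minkowski's inequality gives

$$U(A\triangle X_0)^{1/z}\le6\,\mathrm{cost}(A)^{1/z}+5\,\mathrm{opt}^{1/z}.$$

By Theorem 4, the trial finds a solution of cost $O(\mathrm{opt})$.

For each guess of M, run $s^s|\mathcal R|^{2sm}$ trials, and return the cheapest solution found. The inequality $|\mathcal R|^{2sm}\le(2sm)!\,\exp(|\mathcal R|)=(2sm)!\,n^{O(1)}$ bounds the running time.

▶ **Theorem 15.** *There are an absolute constant $\alpha$ and a randomized algorithm that finds an $(\alpha,0)$-solution with probability at least $1/2$ in time $2^{2^{O(m^2)}}n^{O(1)}$.*

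### 4.2 A faster algorithm

We first show that the penalty of a request system can be minimized exactly.

▶ **Lemma 16.** *Given a request system, a set minimizing $\Psi(C)$ subject to $\nu(C)=\mathbf k$ can be found in time $2^{O(m^3)}n^{O(1)}$.*

**Proof.** Let $\nu(A)=\mathbf k$, and let O be a minimizer. Extend the laminar family to a binary tree as in Lemma 7. Apply Lemma 14, where the length of a pair is the size of the smallest node containing it. Every set $A\triangle X_i$ meets the budgets exactly. We claim that

$$\sum_{i=0}^r\big(\Psi(A\triangle X_i)-\Psi(A)\big)\le\Psi(O)-\Psi(A). \tag{4}$$

We check this for each request $Q=S\cap\mathcal F_{\ge p}$.

- If Q meets $A\cap O$, or misses $A\cup O$, it contributes zero to both sides.
- Suppose that Q contains a pair. The link given by Lemma 14(b) lies in a node that meets S and is no larger than S, so it lies in S. Its level is at least p, so it lies in Q. Every $A\triangle X_i$ contains one endpoint of this link, and both contributions are zero.
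- If only A meets Q, then at most one set $A\triangle X_i$ misses Q.
- If only O meets Q, then at least one set $A\triangle X_i$ meets Q.

This proves (4). Hence some feasible set C with $|C\triangle A|\le s$ closes at least a $1/(n+1)$ fraction of the gap $\Psi(A)-\Psi(O)$.

We find a set at least as good by dynamic programming on the tree. The state at a node v consists of the highest priority in $C\cap v$, or 0 if this set is empty, and the vector $\nu(C\cap v)-\nu(A\cap v)$, restricted to $[-s,s]^m$. The highest priority determines which requests with $S=v$ are missed. At the root, the vector must be zero. There are $(m+1)(2s+1)^m=2^{O(m^3)}$ states per node.

Penalties are integers with polynomially many bits, so polynomially many such improvements reach the minimum. ◀

The request system of Lemma 5 is tailored to a fractional solution, so its integral minimum may be large. We sample a different one, using the pivot rule of Ailon, Charikar, and Newman [1].

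Let $\Lambda=3m+1$. For each t and p, start with all clients of priority p. Repeatedly draw a remaining client u uniformly at random as a *pivot*. Set $\pi_t(j)=u$ for all remaining clients j within distance $3mR_t$ of u, and remove them. In each step, any two remaining clients are equally likely to be drawn. Thus $\Pr[\pi_t(j)=u]=\Pr[\pi_t(u)=j]$, and

$$\sum_j\Pr[\pi_t(j)=u]=1\qquad\text{for every client }u. \tag{5}$$

Call two pivots of scale t *adjacent* if their distance is at most $3R_t$. Pivots of equal priority are more than $3mR_t$ apart. Hence no $m+1$ pivots form a connected subgraph, and each component has at most m pivots.

Starting with singletons, obtain $\Pi_t$ from $\Pi_{t-1}$ by merging, for each pivot u of scale t, all parts that meet $B(u,R_t)$. Suppose inductively that the parts of $\Pi_{t-1}$ have diameter at most $R_t$. Pivots whose balls meet a common part are adjacent. So each new part has diameter at most $3(m-1)R_t+4R_t=R_{t+1}$.

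Let $S_{j,t}$ be the part of $\Pi_t$ containing $B(\pi_t(j),R_t)$, or the empty set if this ball is empty. This is a request system with stretch $3m+1+\Lambda=2\Lambda$. An optimal solution O misses $Q_{j,t}$ only if $\delta_{\pi_t(j)}(O)>R_t$. By (5) and Lemma 3(b),

$$\mathbb E[\Psi(O)]\le\sum_{u\in\mathcal D}\ \sum_{t:R_t<\delta_u(O)}R_t^z\le2\,\mathrm{opt}.$$

Lemmas 16 and 3(a) now give the following result. Its ratio is $O(m^2)$ for k-median and $O(m^4)$ for k-means.

▶ **Theorem 17.** *There is a randomized algorithm that runs in time $2^{O(m^3)}n^{O(1)}$ and returns a solution of excess zero and expected cost at most $2^{z+1}(3m+1)^{2z}\,\mathrm{opt}$.*
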